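# U-statistics on network-structured data: the exact price of the degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

On networked data, a U-statistic of degree $d$ is a weighted average over $d$-tuples of disjoint examples. Its concentration bound is governed by the value $s_d$ of a linear program of Wang, Pelekis and Ramon. We ask how much is lost by requiring disjointness. For a $k$-partite hypergraph with $k\ge3$ and fractional matching number $\nu^*$, we prove
$$\min\{\nu^*/d,\ \nu^*-(k-1)(d-1)\}\le s_d\le \nu^*/d.$$
Thus $s_d=\nu^*/d$ as soon as $\nu^*\ge(k-1)d$. The lower bound is sharp for every $d$ whenever $k-1$ is a prime power. The proof strengthens theorems of Füredi, of Füredi, Kahn and Seymour, and of Chan and Lau: every fractional matching, divided by $k-1$, is an average of matchings *whose sizes differ by at most one*. For arbitrary $k$-uniform hypergraphs the same holds with $k-1+1/k$. The decomposition can be found in polynomial time. We also show that the minimum worst-case variance is exactly $d$ times its degree-one value once $\nu^*\ge(k-1)^2d^2$, and that the quadratic dependence on $d$ is necessary.

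## 1. Introduction

An example in a relational dataset usually involves several objects, such as a person, a film and a cinema. Examples with an object in common are dependent. Many quantities of interest, such as a variance or a rank correlation, are expectations of a function of $d$ independent examples, and are estimated by U-statistics (Hoeffding, 1948). To keep such an estimator unbiased on a network, one evaluates the function only on examples that are pairwise disjoint.

In (Wang et al., 2017), the case $d=1$ is treated by weighting the examples with a maximum fractional matching. Its total weight $\nu^*$ replaces the sample size in Hoeffding's inequality. In (Wang et al., 2015), the authors turn to higher degrees. They weight the tuples of disjoint examples by solving either a linear program, for concentration, or a convex program, for variance. Their exposition uses bipartite graphs and $d=2$, and they point out the extension to $k$-partite hypergraphs and every $d$.

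On independent data, degree $d$ divides the sample size by $d$. On a network the loss can be total, since $\nu^*$ can be large when no two examples are disjoint. We determine how large $\nu^*$ must be to guarantee that the loss is exactly the classical factor $d$. In that range, we solve the linear program in time polynomial in the size of the network, although it may have exponentially many variables.

The closest earlier work concerns hypergraph matchings. Let $\rho=k-1$ for $k$-partite hypergraphs and $\rho=k-1+1/k$ for general $k$-uniform ones. In (Füredi, 1981), it is shown that some matching has at least $\nu^*/\rho$ edges. Weighted versions are proved in (Füredi et al., 1993) for the uniform case and in (Chan and Lau, 2012) for the partite case; see (Anegg et al., 2021) for later developments. By duality, they give for every fractional matching $x$ a random matching that contains each edge $e$ with probability $x_e/\rho$. This fixes only the *expected* size of the matching, whereas a kernel needs exactly $d$ arguments.

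The theorem of (Hajnal and Szemerédi, 1970), applied to the line graph after duplicating edges, does control the size, but with $k$ in place of $\rho$. We obtain the optimal constant and the control of the size together. For tripartite hypergraphs, the iterative rounding of (Linhares et al., 2020) offers another route. That route relies on splitting paths and even cycles, and is particular to $k=3$.

Section 2 fixes the notation and poses our questions. Section 3 proves the decomposition theorem. We apply it to the linear program in Section 4 and to the convex program in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

Let $G=(V,E)$ be a finite $k$-uniform hypergraph with $k\ge2$ and $E\neq\emptyset$. It is *$k$-partite* if $V$ is partitioned into $V^{(1)},\dots,V^{(k)}$ and each edge $e$ has one vertex $e^{(q)}$ in each $V^{(q)}$. Throughout,
$$\rho=\begin{cases}k-1&\text{if $G$ is $k$-partite and }k\ge3,\\ k-1+1/k&\text{otherwise.}\end{cases}$$

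The vertices carry independent random variables $\phi_v$. They are identically distributed within each part when $G$ is $k$-partite, and all identically distributed otherwise. The example associated with $e$ is $X_e=(\phi_v)_{v\in e}$, listed in the order of the parts, or in any fixed order if there are no parts.

Let $\mathcal M_d$ be the set of matchings with $d$ edges. For $M\in\mathcal M_d$, let $V(M)$ be its set of vertices and let $X_M=(X_e)_{e\in M}$. A *kernel of degree $d$* is a symmetric real function $f$ of $d$ examples. The mean $\mu$ and variance $\sigma^2$ of $f(X_M)$ do not depend on $M$. For a vector $y$ we write $y(F)=\sum_{i\in F}y_i$, and $|y|$ for the sum of all its entries. Every nonzero $w:\mathcal M_d\to[0,\infty)$ defines an unbiased estimator of $\mu$,
$$U(w)=\frac1{|w|}\sum_{M\in\mathcal M_d}w_Mf(X_M).$$

**Definition 1 (Wang et al., 2015)** *The* load *of $v$ under $w$ is $\ell_v=\sum_{M:\,v\in V(M)}w_M$. A weight function $w\ge0$ is* vertex-bounded *if all loads are at most $1$. The maximum of $|w|$ over such functions is denoted by $s_d$.*

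For $d=1$ these functions are the fractional matchings, so $s_1=\nu^*$. The number $s_2$ is the $s'$-value of (Wang et al., 2015). If $w$ is vertex-bounded, then
$$x_e=\sum_{M\ni e}w_M \tag{1}$$
has the same loads as $w$, and $|x|=d|w|$. Hence
$$s_d\le\nu^*/d. \tag{2}$$

In a bipartite graph, $\nu^*$ equals the matching number by König's theorem. Equal weights on the $d$-subsets of a maximum matching then attain (2) for all $d\le\nu^*$. Two new obstacles appear when $k\ge3$.

**Example 1** *Take two persons, two films and two cinemas, and the four ratings $(1,1,1)$, $(1,2,2)$, $(2,1,2)$, $(2,2,1)$. Then $\nu^*=2$. Any two ratings share an object, so $s_2=0$.* □

**Example 2** *Let $e_1,e_2,e_3$ be disjoint edges, each meeting a fourth edge $e_0$. Choose $\{e_0\}$ or $\{e_1,e_2,e_3\}$ with equal probability. The expected size is $2$, yet $e_0$ belongs to no disjoint pair. So the sizes of a random matching cannot always be evened out while keeping its marginals.* □

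We will answer the following questions.

- How large must $\nu^*$ be to force equality in (2), and how small can $s_d$ be below that point?
- Can optimal weights be found without listing $\mathcal M_d$?
- When is the minimum worst-case variance exactly $d$ times its degree-one value?

## 3. Equitable decomposition

In this section we show that the obstacle of Example 2 disappears once a fractional matching is divided by $\rho$. We first prove an inequality for *intersecting* families, in which any two edges meet. We then show that this local inequality suffices.

We begin with the overlap of two random edges. To our knowledge, part (b) below goes back to (Füredi et al., 1993); we include a proof.

**Lemma 2** *Let $e,e'$ be i.i.d. random members of an intersecting family $F\subseteq E$. Put*
$$\theta_v=\Pr[v\in e],\qquad \theta=\max\{1/2,\ \max_v\theta_v\},\qquad S=\mathbb E|e\cap e'|=\sum_v\theta_v^2.$$

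*(a) If $G$ is $k$-partite, then $\sum_{v\notin V^{(q)}}\theta_v^2\ge4\theta(1-\theta)$ for every $q$. Consequently, $(k-1)S\ge4k\theta(1-\theta)$.*

*(b) If $\theta<1$, then $S\ge k/(k-1+1/k)$.*

**Proof** (a) Choose complex numbers $\zeta_v$ of modulus one, for $v\in V^{(q)}$, such that
$$\Big|\sum_{v\in V^{(q)}}\theta_v\zeta_v\Big|\le2\theta-1.$$
This is possible because these $\theta_v$ sum to one. If none exceeds $1/2$, they are the side lengths of a closed, possibly degenerate, polygon. Otherwise, give the largest one the sign $+1$ and the others $-1$.

Let $J$ be the number of common vertices of $e$ and $e'$ outside $V^{(q)}$, and let $Z=\zeta_{e^{(q)}}\overline{\zeta_{e'^{(q)}}}$. Then
$$\mathbb E[JZ]=\sum_{u\notin V^{(q)}}\big|\mathbb E[\zeta_{e^{(q)}}I\{u\in e\}]\big|^2\ge0,$$
where $I\{\cdot\}$ is the indicator. If $J=0$, the two edges must meet in $V^{(q)}$, and so $Z=1$. Therefore
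$$\mathbb EJ\ge\mathbb E[J(1-\operatorname{Re}Z)]\ge\mathbb E[1-\operatorname{Re}Z]\ge1-(2\theta-1)^2.$$
This is the first claim. Summing over $q$ gives the second.

(b) Suppose that $S<k/(k-1+1/k)$. Fix $v$ with $\theta_v>0$. For $u\ne v$ let $a_u=\Pr[u\in e\mid v\in e]$, and put $A_v=\sum_{u\ne v}a_u^2$. Every $g\in F$ that avoids $v$ satisfies $\sum_{u\in g}a_u\ge1$. Such a $g$ exists, so $A_v\ge1/k$ by the Cauchy–Schwarz inequality. Conditioning on whether $v\in e'$ also gives
$$\sum_{u\ne v}a_u\theta_u=\mathbb E\sum_{u\in e'\setminus\{v\}}a_u\ge\theta_vA_v+1-\theta_v.$$
Thus $(1-A_v)\theta_v+\sum_{u\neq v}a_u\theta_u\ge1$. By Cauchy–Schwarz again, $((1-A_v)^2+A_v)S\ge1$, that is,
$$A_v(1-A_v)\le1-\frac1S<\frac1k\Big(1-\frac1k\Big).$$
Since $A_v\ge1/k$, this forces $A_v>1-1/k$. The variable $Y=|e\cap e'|$ lies between $1$ and $k$, so
$$k(S-1)\ge\mathbb E[Y(Y-1)]=\sum_{v:\,\theta_v>0}\theta_v^2A_v>\Big(1-\frac1k\Big)S.$$
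This contradicts the assumption on $S$. ∎

For a vector $x$ indexed by the edges, let $D_x(e)=\sum_{g:\,g\cap e\ne\emptyset}x_g$. The sum includes $g=e$.

**Lemma 3** *Let $x$ be a fractional matching, and let $F$ be a nonempty intersecting family in its support. Then*
$$x(F)+\min_{e\in F}D_x(e)\le2\rho.$$

**Proof** Put $t=x(F)$, and use the notation of Lemma 2 for the distribution $x/t$ on $F$. For every $e\in F$,
$$k\ge\sum_{g\in E}x_g|g\cap e|\ge D_x(e)+\sum_{g\in F}x_g(|g\cap e|-1).$$
Averaging over $e$ gives $\min_FD_x\le k-t(S-1)$. It therefore suffices to prove
$$t(2-S)\le2\rho-k. \tag{3}$$

Note that $2\rho-k\ge1$ and $S\ge1$. Also $\theta_v\le1/t$ for all $v$, whence $tS\le k$. If $t\le2\rho-k$, then (3) is immediate. If $S\ge k/\rho$, then $t\le\rho$ and $t(2-S)\le\rho(2-k/\rho)$, which is again (3).

Assume, then, that $t>2\rho-k$ and $S<k/\rho$. We have $t>1$, so $\theta<1$. By Lemma 2(b), we must be in the partite case $\rho=k-1$. By Lemma 2(a), we must have $\theta>1/2$. Now $k-2<t\le1/\theta<2$, so $k=3$.

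If $\theta\le2/3$, Lemma 2(a) gives
$$S\ge6\theta(1-\theta)=2-\theta+(2\theta-1)(2-3\theta)\ge2-\theta.$$
If $\theta\ge2/3$, apply it to the part containing a vertex with $\theta_v=\theta$, to get
$$S\ge\theta^2+4\theta(1-\theta)=2-\theta+(1-\theta)(3\theta-2)\ge2-\theta.$$
In both cases $t(2-S)\le t\theta\le1=2\rho-k$. ∎

In the line graph, Lemma 3 bounds the sum of a clique weight and a degree. Sums of this kind occur in the fractional version of Reed's conjecture (Molloy and Reed, 2002) and its local refinements (Edwards and King, 2014). Those results do not prescribe the sizes of the colour classes. We need to prescribe them, using only the *smallest* degree in each clique. The next proof uses the local ratio principle (Bar-Yehuda and Even, 1985), a fractional form of which is applied to hypergraph matchings in (Chan and Lau, 2012).

**Lemma 4** *Let $z$ be a positive vector on the edges of a hypergraph, and suppose that $m=|z|$ is an integer. Assume that every nonempty intersecting family $F$ satisfies*
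$$z(F)+\min_{e\in F}D_z(e)\le2. \tag{4}$$
*Then for every real vector $c$ there is a matching $M$ with exactly $m$ edges and $c(M)\ge c\cdot z$. For rational data it can be found in polynomial time.*

**Proof** Number the $n$ edges in nondecreasing order of $D_z$. We modify $c$ in rounds, maintaining a matching $N$ inside the set $T$ of edges on which the current $c$ is largest. Initially $N=\emptyset$.

*One round.* Apply the following moves for as long as one of them produces a matching inside $T$:

- add an edge to $N$;
- replace one edge of $N$ by two edges;
- replace one edge of $N$ by an edge with a smaller number.

If $|N|\ge m$, stop. Otherwise, let $\deg(g)$ be the number of edges of $N$ that meet $g$. For $e\in N$, let $F_e$ consist of the edges of $T$ that meet $e$ and no other edge of $N$. These sets are disjoint, and $e\in F_e$. Since no move applies, $\deg\ge1$ on $T$, each $F_e$ is intersecting, and $e$ minimizes $D_z$ on $F_e$. Put
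$$B=\bigcup_{e\in N}F_e,\qquad h_g=\deg(g)+I\{g\in B\}.$$
Then $h\ge2$ on $T$ and $h=2$ on $B$. By (4),
$$h\cdot z=\sum_{e\in N}\big(D_z(e)+z(F_e)\big)\le2|N|. \tag{5}$$
As $|N|<|z|$, some edge has $h_g\le1$, and all such edges lie outside $T$. Define
$$\varepsilon=\min_{g:\,h_g\le1}\frac{\max c-c_g}{2-h_g}>0,\qquad c'=c-\varepsilon h,$$
and let $g_0$ attain the minimum. The largest value of $c'$ is $\max c-2\varepsilon$. It is attained on $B\cup\{g_0\}$, and in particular on $N$. The next round starts from $c'$ and $N$.

*Termination.* Each move either increases $|N|$, or preserves $|N|$ and decreases the sum of the numbers of its edges. So there are $O(n^3)$ moves in total. If a round after the first makes no move, the edge $g_0$ of the preceding round has $\deg(g_0)=1$. It therefore joins $B$, and no edge leaves $B$. Hence there are $O(n^4)$ rounds.

In the last round, any $m$ edges of $N$ have total value $m\max c\ge c\cdot z$. This proves the assertion for the last vector $c$.

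*Undoing a round.* Consider a round that changed $c$ to $c'=c-\varepsilon h$, and let $N$ be the matching that defined $h$. Suppose that $M$ is a matching with $m$ edges and $c'(M)\ge c'\cdot z$. Form the bipartite graph of intersecting pairs between $N\setminus M$ and $M\setminus N$. Write $N_K$ and $M_K$ for the two sides of a component $K$.

If $|M_K|\le|N_K|$ for some $K$, replace $M_K$ by $N_K$ in $M$. This gives a matching with at least $m$ edges. Delete edges outside $N$ until exactly $m$ remain, which is possible because $|N|<m$. All inserted edges maximize $c'$, so $c'(M)$ has not decreased, while $|M\cap N|$ has increased. Repeat until every component has $|M_K|\ge|N_K|+1$.

Each component is connected, so it now contains at least $|M_K|+|N_K|-1\ge2|N_K|$ intersecting pairs. Thus $h(M_K)\ge2|N_K|$. Since $h=2$ on $M\cap N$, we get $h(M)\ge2|N|$. By (5),
$$c(M)=c'(M)+\varepsilon h(M)\ge c'\cdot z+\varepsilon\,h\cdot z=c\cdot z.$$
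Undoing all rounds proves the assertion for the original $c$. Written over a common denominator, the entries of $c$ gain $O(\log n)$ bits per round, so the procedure takes polynomial time. ∎

We can now prove the decomposition theorem.

**Theorem 5** *For every fractional matching $x$ of $G$ there is a random matching $R$ such that*
$$\Pr[e\in R]=\frac{x_e}{\rho}\quad\text{for all }e\in E,\qquad\text{and always}\quad \Big\lfloor\frac{|x|}\rho\Big\rfloor\le|R|\le\Big\lceil\frac{|x|}\rho\Big\rceil.$$
*If $x$ is rational, such a distribution, with support of polynomial size, can be computed in polynomial time.*

**Proof** We may assume $x\neq0$. Keep only the support of $x$, and put $z=x/\rho$ and $m=\lceil|z|\rceil$. Lemma 3 gives (4). If $|z|<m$, add a dummy edge on new vertices, with weight $m-|z|<1$. This preserves (4) and makes the total weight $m$.

By Lemma 4, no hyperplane separates $z$ from the convex hull of the indicator vectors of matchings with $m$ edges. So $z$ is the vector of marginals of a random such matching. Deleting the dummy edge gives $R$.

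For the computation we use Theorem 4 of (Anegg et al., 2021), which builds on (Carr and Vempala, 2002). It concerns a set family and a rational vector $z$ with entries in $[0,1]$, together with an algorithm that returns, for every $c$, a member $M$ with $c(M)\ge c\cdot z$. It states that polynomially many calls and polynomial further time produce a distribution on the family with marginals at least $z$. Lemma 4 supplies the algorithm. All our sets have size $|z|$, so the marginals equal $z$. ∎

## 4. Concentration inequalities: the value of the linear program

Theorem 5 answers the first question of Section 2.

**Theorem 6** *For every $d\ge1$,*
$$\min\Big\{\frac{\nu^*}d,\ \nu^*-\rho(d-1)\Big\}\le s_d\le\frac{\nu^*}d.$$
*In particular, $s_d=\nu^*/d$ whenever $\nu^*\ge\rho d$.*

**Proof** The upper bound is (2). Let $x^*$ be a maximum fractional matching.

If $\nu^*\ge\rho d$, apply Theorem 5 to $(\rho d/\nu^*)x^*$. Then $|R|=d$. The weights $w_M=(\nu^*/d)\Pr[R=M]$ satisfy $\sum_{M\ni e}w_M=x_e^*$. They are thus vertex-bounded, and their sum is $\nu^*/d$.

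If $\rho(d-1)<\nu^*<\rho d$, apply Theorem 5 to $x^*$. Then $|R|\in\{d-1,d\}$ and $\Pr[|R|=d]=\nu^*/\rho-(d-1)$. The weights $w_M=\rho\Pr[R=M]$, for $M\in\mathcal M_d$, satisfy $\sum_{M\ni e}w_M\le x_e^*$. Their sum is $\nu^*-\rho(d-1)$.

If $\nu^*\le\rho(d-1)$, the lower bound is trivial. ∎

The usual extremal examples for Füredi's theorem show that this result is sharp.

**Example 3** *Let $d\ge2$, and let $k-1$ be a prime power. Let $P$ be the hypergraph of lines of a projective plane of order $k-1$. For the partite case, delete one point and all lines through it. In either case $P$ is regular, $\nu^*(P)=\rho$, and any two edges share exactly one vertex.*

*Let $G$ be the disjoint union of $d-1$ copies of $P$ and a $k$-uniform hypergraph $H$ with $\nu^*(H)<\rho$, taken $k$-partite in the partite case. Every member of $\mathcal M_d$ uses an edge of $H$. Restricting (1) to $H$ gives*
$$s_d\le\nu^*(H)=\nu^*(G)-\rho(d-1)<\nu^*(G)/d.$$
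*So the lower bound of Theorem 6 is attained.*

*In particular, let $H$ be $P$ without one edge $e$. Equal weights on the edges, together with the fractional cover that puts $1/(k-1)$ on each vertex outside $e$, show that $\nu^*(H)$ is $\rho-1/(k-1)$ in the partite case and $\rho-1/k$ in the other. Equality in (2) can therefore fail when $\nu^*$ is within $1/(k-1)$ of the threshold $\rho d$.* □

Above the threshold, a single random matching solves the linear programs of all degrees at once. The resulting estimator is an average of classical U-statistics, in the spirit of the averaging argument of (Hoeffding, 1963).

**Theorem 7** *Let $m=\lfloor\nu^*/\rho\rfloor\ge1$. One can compute in polynomial time the distribution of a random $R\in\mathcal M_m$ such that, for every $d\le m$, the weights*
$$w_M=\frac{\nu^*}{d}\binom md^{-1}\Pr[M\subseteq R],\qquad M\in\mathcal M_d,$$
*are vertex-bounded and have sum $s_d$. Moreover:*

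- *if $|f-\mu|\le b$, then for every $t>0$,*
$$\Pr[U(w)-\mu\ge t]\le\exp\Big(-\frac{\nu^*t^2}{2db^2}\Big); \tag{6}$$
- *if $f$ is integrable and $U_m$ is its classical U-statistic on $m$ independent examples, then $\mathbb E\,\Phi(U(w))\le\mathbb E\,\Phi(U_m)$ for every convex $\Phi:\mathbb R\to\mathbb R$.*

**Proof** Apply Theorem 5 to $(\rho m/\nu^*)x^*$, where $x^*$ is a maximum fractional matching found by linear programming. Then
$$\sum_{M\ni e}w_M=\frac{\nu^*}{d}\cdot\frac dm\cdot\Pr[e\in R]=x_e^*.$$
So $w$ is vertex-bounded and $|w|=\nu^*/d=s_d$.

For (6) we follow (Wang et al., 2017). Since $w$ is vertex-bounded, the generalized Hölder inequality of (Finner, 1992) states that $\mathbb E\prod_MY_M^{w_M}\le\prod_M(\mathbb EY_M)^{w_M}$ whenever each $Y_M\ge0$ is a function of $X_M$. Take $Y_M=e^{\lambda(f(X_M)-\mu)}$, for which Hoeffding's lemma gives $\mathbb EY_M\le e^{\lambda^2b^2/2}$. Markov's inequality with $\lambda=t/b^2$ yields (6).

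Finally, $U(w)$ is the average over $R$ of the classical U-statistic of $(X_e)_{e\in R}$. For each fixed $R$, that statistic has the law of $U_m$. Jensen's inequality gives the last claim. ∎

The estimator thus has $\nu^*$ in its exponent, which can be $\rho$ times the matching number. It also inherits the absolute moment bounds of $U_m$, including the faster rates for degenerate kernels. If an explicit optimal $w$ with polynomial support is wanted for a single $d$, the proof of Theorem 6 provides one.

For tripartite hypergraphs, the threshold $\nu^*\geq 2d$ is also the limit of efficient computation. Fix $\eta>0$. Take an instance of three-dimensional matching with parts of size $r$, add $L=\lceil2r/\eta\rceil$ disjoint copies of Example 1, and put $d=r+L$. Then $\nu^*\ge2L\ge(2-\eta)d$, and $s_d>0$ exactly when the instance has a perfect matching. So, with $d$ part of the input, deciding whether $s_d>0$ is NP-hard even when $\nu^*\ge(2-\eta)d$ (see (Garey and Johnson, 1979)).

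## 5. Minimum variance: the value of the convex program

In this section $G$ is $k$-partite with $k\ge3$, and $\mathcal M_d\ne\emptyset$. The *worst-case variance* of $w$ is the supremum of $\operatorname{var}(U(w))/\sigma^2$ over all feature distributions and symmetric kernels with $0<\sigma^2<\infty$. Let $\kappa_d$ be its minimum over nonnegative weights on $\mathcal M_d$.

The following formula is the general form of Lemmas 5 and 6 of (Wang et al., 2015). We prove it for completeness.

**Lemma 8** *If $|w|=1$, the worst-case variance of $w$ equals $\frac1d\max_q\sum_{v\in V^{(q)}}\ell_v^2$.*

**Proof** Let $g$ be a function of the features of part $q$, with mean zero and variance one. The kernel $f(X_M)=\sum_{e\in M}g(\phi_{e^{(q)}})$ has $\sigma^2=d$ and $\operatorname{var}(U(w))=\sum_{v\in V^{(q)}}\ell_v^2$. This gives the lower bound.

For the upper bound, write Hoeffding's decomposition as $f(X_M)-\mu=\sum_{\emptyset\ne A\subseteq V(M)}f_{M,A}$. Terms with different $A$ are orthogonal, also when they belong to different matchings. Let $A'$ be the intersection of $A$ with the first part that it meets. The matchings with $A\subseteq V(M)$ have total weight at most $\min_{v\in A}\ell_v\le\ell(A')/|A'|$. The Cauchy–Schwarz inequality, applied for each $A$, gives
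$$\operatorname{var}(U(w))\le\sum_Mw_M\sum_{v\in V(M)}\ell_v\beta_{M,v},\qquad\text{where }\ \beta_{M,v}=\sum_{A\subseteq V(M):\,v\in A'}\frac{\mathbb Ef_{M,A}^2}{|A'|}.$$
By the symmetry of $f$, the number $\beta_{M,v}$ depends only on the part $q$ containing $v$; call it $\beta_q$. Then $d\sum_q\beta_q=\sigma^2$, and the bound equals $\sum_q\beta_q\sum_{v\in V^{(q)}}\ell_v^2$. ∎

**Theorem 9** *We always have $\kappa_d\ge d\kappa_1$, with equality if $\nu^*\ge(k-1)^2d^2$. For all $k,d\ge3$, there is a $k$-partite hypergraph with $\nu^*=(d-1)^2$ for which the inequality is strict.*

**Proof** If $|w|=1$, then $p_e=\frac1d\sum_{M\ni e}w_M$ is a probability distribution on $E$ with loads $\ell_v/d$. By Lemma 8, the worst-case variance of $w$ is $d$ times that of $p$. Hence $\kappa_d\ge d\kappa_1$.

A normalized maximum fractional matching has loads at most $1/\nu^*$, and these sum to one on each part. So $\kappa_1\le1/\nu^*$. Let $p$ be a distribution attaining $\kappa_1$. By Lemma 8 its loads are at most $\sqrt{\kappa_1}$. If $\nu^*\ge(k-1)^2d^2$, it follows that $(k-1)d\,p$ is a fractional matching. Theorem 5 then gives a distribution $w$ on $\mathcal M_d$ with marginals $dp$. Its worst-case variance is $d\kappa_1$.

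For the last claim, put $r=(d-1)^2-1$. Take $r+1\ge d$ disjoint stars, each consisting of $L$ edges that share only their centre. Place one centre in $V^{(1)}$ and the other $r$ in $V^{(2)}$. Then $\nu^*=r+1$.

Give mass $a=1/(1+\sqrt r)$ to the first star and $(1-a)/r$ to each other star, spread evenly over its edges. Since $(1-a)^2/r=a^2$, this shows that $\kappa_1\le a^2+1/L$. On the other hand, every member of $\mathcal M_d$ covers at least $d-1$ of the centres in $V^{(2)}$. Lemma 8 and Cauchy–Schwarz give $\kappa_d\ge(d-1)^2/(dr)$. This exceeds $da^2$ because $\sqrt r<d-1$. Hence $\kappa_d>d\kappa_1$ for large $L$. ∎

## 6. Conclusion

We compared the two programs of (Wang et al., 2015) with their degree-one versions. For the linear program, disjointness costs nothing beyond the classical factor $d$ once $\nu^*\ge\rho d$. For the convex program the same is true above a threshold that is necessarily quadratic in $d$. Both results follow from decomposing fractional matchings into matchings of almost equal size.

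Two questions remain. Our sharpness examples need a projective plane of order $k-1$, and we have not determined the best constant when no such plane exists. We have also not optimized the dependence on $k$ in Theorem 9.
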